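# Higher-order sensitivity of smooth convex programs at almost every parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study parametric convex programs with $n$ decision variables, $C^k$ data, locally uniformly compact feasible sets, and Slater points. We assume no uniqueness of solutions, no independence of constraint gradients, and no second-order condition. If $k\ge m+\max\{1,n-1\}$, the optimal value has a Taylor expansion of order $m$ at almost every parameter. For vector problems ordered by a solid pointed polyhedral cone, this determines the adjacent derivatives of the perturbation maps up to order $m$, at almost every parameter and almost every properly efficient point with respect to surface measure. Two constructions limit any improvement. For $m\ge3$, data of class $C^m$ do not suffice even when $n=1$, so the smoothness assumption is optimal for $n\le2$. Moreover, for every $k$ there is a $C^k$ convex program with $O(k^2)$ variables whose value has no third-order expansion on a set of positive measure.

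**MSC:** 90C31; 90C29; 90C25; 49J52; 26B05

**Keywords:** higher-order adjacent derivative; perturbation map; convex vector optimization; optimal value function; Sard's theorem

## 1 Introduction

Sensitivity analysis in vector optimization asks how the efficient frontier moves with a parameter. Tanino [1, 2] compared the derivative of the frontier with the minimal points of the derivative of the feasible map, and convex problems were studied further in [3]. Higher-order versions were obtained in [5] for the derivatives of Aubin and Frankowska [4], and in [6] for derivatives of Studniarski type.

Tung [7] gave such formulas for $m$th-order adjacent derivatives of the efficient, proper, and weak perturbation maps. His equalities require the feasible map to be Hölder continuous of order $m$. For $m\ge2$, this forces a closed-valued map to be locally constant. Two of the equalities also require the frontier to be a single point. The recent second-order formulas of Bao and Cao [8] allow larger frontiers, under regularity and recession conditions at the reference point.

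These results leave open whether higher-order derivatives exist at typical points. For scalar problems, the implicit function theorem applies at nondegenerate solutions [9]. Nondegeneracy is typical when the parameter includes all linear and right-hand-side perturbations [10], and semialgebraic problems have a similar generic theory [11]. In an arbitrary smooth family, however, nondegeneracy can fail at every parameter. For a fixed compact feasible set the value is semiconcave, so Alexandrov's theorem gives order two almost everywhere; see [12] for other properties of such functions. Convexity does not give smoothness everywhere: Kiselman [13] showed that a shadow of a $C^\infty$ convex body need not be $C^2$.

We prove expansions of arbitrary order for smooth convex programs with Slater points and locally uniformly compact feasible sets. Let $\kappa(m,n)$ be the least $k$ such that every such $C^k$ program in $n$ variables has a value function with an expansion of order $m$ almost everywhere. For $m\ge3$ we obtain
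$$\max\{m+1,\ c\sqrt n\}\ \le\ \kappa(m,n)\ \le\ m+\max\{1,n-1\}, \tag{1}$$
where $c>0$ is absolute. Thus the number of derivatives lost is bounded independently of the order. It is exactly one for $n\le2$, but it has no bound independent of the dimension.

The upper bound adapts the Kneser–Glaeser composition argument from the classical proof of Sard's theorem [14]. The dimension-dependent lower bound realizes Whitney's phenomenon of a large set of critical values [15] inside a convex problem.

Section 2 collects definitions and classical tools. Section 3 proves the upper bound in (1), and Section 4 applies it to perturbation maps. Section 5 proves the two lower bounds.

## 2 Preliminaries

A function has an *expansion of order $m$* at $a$ if it differs from a polynomial by $o(|\cdot-a|^m)$. We use three classical results.

- **Sard's theorem** [14]. The critical values of a $C^s$ map from a second countable $d$-dimensional $C^s$ manifold to $\mathbb R^p$ form a null set if $s\ge\max\{1,d-p+1\}$.
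- **Whitney's extension theorem** [14]. Let $A$ be compact, and let $P_a$, $a\in A$, be polynomials of degree at most $r$. Suppose that $\partial^\alpha(P_a-P_b)(a)=o(|a-b|^{r-|\alpha|})$ uniformly for $a,b\in A$ and $|\alpha|\le r$. Then some $C^r$ function has Taylor polynomial $P_a$ at every $a\in A$.
- **The higher-order Stepanov theorem** ([16]; see also [17], Theorem A). If a continuous function differs from a polynomial by $O(|\cdot-a|^m)$ at almost every $a$, then it has an expansion of order $m$ almost everywhere.

Our standing assumption on the constraints is the following.

**(H)** The set $U\subseteq\mathbb R^p$ is open, and $\Omega\subseteq\mathbb R^n$ is open and convex. Finitely many functions $g_j\in C^k(\Omega\times U)$, convex in $x$, define
$$X(u)=\{x\in\Omega: g_j(x,u)\le0\text{ for all }j\}.$$
For every $u\in U$, some point satisfies all these inequalities strictly, and the sets $X(u')$ for $u'$ near $u$ lie in one compact subset of $\Omega$.

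Under (H), the map $X$ is continuous. Hence so is the minimum over $X(u)$ of any jointly continuous function.

**Definition 2.1** Let $\Phi:\mathbb R^p\rightrightarrows\mathbb R^q$, $y_0\in\Phi(u_0)$, and $j\ge1$.

(i) ([4]) Let $\bar u,\bar y$ be polynomial paths of degree less than $j$ starting at $u_0,y_0$. The $j$th-order adjacent derivative along them is
$$D^{b(j)}\Phi(u)=\{y:\forall t_\nu\downarrow0\ \exists(u_\nu,y_\nu)\to(u,y),\ \bar y(t_\nu)+t_\nu^jy_\nu\in\Phi(\bar u(t_\nu)+t_\nu^ju_\nu)\}.$$

(ii) ([6, 7]) The $j$th-order adjacent derivative of Studniarski type at $(u_0,y_0)$ is
$$D^{bj}\Phi(u)=\{y:\forall t_\nu\downarrow0\ \exists(u_\nu,y_\nu)\to(u,y),\ y_0+t_\nu^jy_\nu\in\Phi(u_0+t_\nu u_\nu)\}.$$

In both cases the inclusions are required for all large $\nu$.

## 3 Higher-order expansions of optimal value functions

We first show that a smooth system of equations, however degenerate, can be solved to high order at almost every parameter for which it has a solution.

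**Proposition 3.1** *Let $G$ be a $C^r$ map from an open subset of $\mathbb R^n\times\mathbb R^p$ to a Euclidean space, where $r\ge m\ge1$ and $r\ge m+n-2$. For almost every $u_0$ and every $x_0$ with $G(x_0,u_0)=0$, there is a polynomial map $x(\cdot)$ such that*
$$x(u_0)=x_0,\qquad G(x(u),u)=O(|u-u_0|^m).$$

*Proof* We use induction on $n\ge0$. If all derivatives of $G$ of order less than $m$ vanish at $(x_0,u_0)$, the constant map works.

Otherwise, let $d\in\{1,\dots,m-1\}$ be the least order of a nonzero derivative. Some derivative $h$ of order $d-1$ of a component of $G$ vanishes at the point and has nonzero gradient there. So the point lies on the hypersurface $\{h=0,\ \nabla h\ne0\}$, which is of class $C^s$ with
$$s=r-d+1\ge r-m+2\ge\max\{2,n\}.$$
There are finitely many choices of $d$ and $h$, and we fix one. If $n=0$, the hypersurface is null and we are done.

Let $n\ge1$. The hypersurface has dimension $n+p-1$, so Sard's theorem applies to its projection onto $\mathbb R^p$. After removing a null set of parameters, we may assume $\nabla_xh\ne0$. The remaining points lie in countably many $C^s$ graphs. Up to a permutation of the decision variables, each has the form
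$$\Psi(z)=(\psi(z),z),\qquad z=(x',u)\in\mathbb R^{n-1}\times\mathbb R^p.$$

Consider the points $a$ for which all derivatives of $G$ of order less than $d$ vanish at $\Psi(a)$. They form a countable union of compact sets. Fix one such set $A$.

For $a\in A$, let $\Psi_a$ be the Taylor polynomial of $\Psi$ of degree $s$ at $a$. Then $\Psi(z)-\Psi_a(z)=o(|z-a|^s)$. On the segment joining $\Psi(z)$ and $\Psi_a(z)$, we have $DG=O(|z-a|^{d-1})$. Since $s+d-1=r$, we obtain, uniformly for $a\in A$,
$$G(\Psi(z))=G(\Psi_a(z))+o(|z-a|^r)=P_a(z)+o(|z-a|^r),$$
where $P_a$ is the Taylor polynomial of $G\circ\Psi_a$ of degree $r$ at $a$.

Consequently $P_a-P_b=o(|a-b|^r)$ on the ball of radius $|a-b|$ about $a$. Rescaling and equivalence of norms on polynomials give Whitney's conditions. Hence there is a $C^r$ map $\widetilde G$ such that
$$\widetilde G(z)-G(\Psi_a(z))=o(|z-a|^r)\qquad(a\in A).$$

Apply the induction hypothesis to $\widetilde G$. Outside a further null set of parameters, each $a=(x_0',u_0)\in A$ admits a polynomial $x'(u)$ through $x_0'$ with $\widetilde G(x'(u),u)=O(|u-u_0|^m)$. The decision component of $\Psi_a(x'(u),u)$ is the required polynomial. □

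**Theorem 3.1** *Assume* (H). *Let finitely many functions $f_i\in C^k(\Omega\times U)$ be convex in $x$, and put*
$$V(u)=\min_{x\in X(u)}\max_if_i(x,u).$$
*If $m\ge1$ and $k\ge m+\max\{1,n-1\}$, then the following hold for almost every $u_0\in U$.*

(i) *$V$ has an expansion of order $m$ at $u_0$.*

(ii) *Through every optimal solution $x_0$ at $u_0$ passes a polynomial map $x(u)$ that is feasible and optimal up to $O(|u-u_0|^m)$.*

*Proof* Let $x_0$ be optimal at $u_0$. Let $I$ and $J$ index the active objectives and constraints, and fix $i_0\in I$. Slater's condition gives nonnegative multipliers with
$$\sum_{i\in I}\lambda_i(\nabla_xf_i,1)+\sum_{j\in J}\mu_j(\nabla_xg_j,0)=(0,1)=:e.$$
By Carathéodory's theorem, we may assume that the vectors with positive coefficients are linearly independent. Let $Y(x,u)$ be the matrix having these vectors as columns. On the open set where $Y$ has full column rank, define
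$$(\lambda,\mu)=(Y^{\mathsf T}Y)^{-1}Y^{\mathsf T}e,\qquad G=\big(Y(\lambda,\mu)-e,\ (f_i-f_{i_0})_{i\in I},\ (g_j)_{j\in J}\big).$$

Only finitely many maps $G$ arise in this way. Each is of class $C^{k-1}$ and has $x$ as its only unknown. Remove their exceptional sets given by Proposition 3.1. For every remaining $u_0$, we obtain a polynomial $x(u)$ through $x_0$ with $G(x(u),u)=O(t^m)$, where $t=|u-u_0|$.

Inactive indices remain inactive. Thus $g_j(x(u),u)\le Ct^m$ for all $j$, and
$$\max_if_i(x(u),u)=f_{i_0}(x(u),u)+O(t^m).$$
Moving $x(u)$ toward a Slater point by a fraction $C't^m$ makes it feasible. Therefore $V(u)\le f_{i_0}(x(u),u)+O(t^m)$.

For the reverse inequality, evaluate the chosen multipliers at $(x(u),u)$. They remain positive, so
$$\mathcal L=\sum\lambda_if_i(\cdot,u)+\sum\mu_jg_j(\cdot,u)$$
is convex. Also $\nabla\mathcal L(x(u))=O(t^m)$ and $\sum\lambda_i=1+O(t^m)$. Since the feasible sets are locally bounded, we have, uniformly for $x'\in X(u)$,
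$$\Big(\sum\lambda_i\Big)\max_if_i(x',u)\ge\mathcal L(x')\ge\mathcal L(x(u))-O(t^m)=\Big(\sum\lambda_i\Big)f_{i_0}(x(u),u)-O(t^m).$$
Hence $V(u)=f_{i_0}(x(u),u)+O(t^m)$, which proves (ii). Taylor's formula and the Stepanov theorem now give (i). □

This yields an almost-everywhere counterpart to Kiselman's example.

**Corollary 3.1** *Let a convex body in $\mathbb R^{p+n}$ have $C^k$ boundary and contain $0$ in its interior. If $k\ge m+\max\{1,n-1\}$, the gauge of its projection onto $\mathbb R^p$ has an expansion of order $m$ almost everywhere.*

*Proof* The gauge $f$ of the body is $C^k$ away from $0$, and the gauge of the projection is $\min_xf(x,u)$. For $u\ne0$ and large $C$, the constraint $|x|^2\le C|u|^2$ leaves this minimum unchanged and satisfies (H). □

## 4 Higher-order adjacent derivatives of perturbation maps

Let $K=\{y\in\mathbb R^q:\langle w_i,y\rangle\ge0\text{ for all }i\}$ be a pointed polyhedral cone with an interior point $e$. Normalize $\langle w_i,e\rangle=1$. Let $f\in C^k(\Omega\times U,\mathbb R^q)$ be $K$-convex in $x$, so that each $\langle w_i,f(\cdot,u)\rangle$ is convex. Define
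$$F(u)=f(X(u),u),\quad \mathcal F(u)=\operatorname{Min}_KF(u),\quad \mathcal W(u)=\operatorname{WMin}_KF(u),\quad \mathcal P(u)=\operatorname{PrMin}_KF(u).$$
The last three sets consist of the minimal, weakly minimal, and Henig properly minimal points of $F(u)$. Since $F(u)+K$ is convex, $\mathcal P(u)$ consists of the minimizers of linear functionals that are strictly positive on $K\setminus\{0\}$ [18].

We use the scalarization
$$S(u,y)=\min_{x\in X(u)}\max_i\langle w_i,f(x,u)-y\rangle.$$
It is continuous, it is convex in $y$, and it satisfies
$$S(u,y+se)=S(u,y)-s,\qquad F(u)+K=\{y:S(u,y)\le0\}. \tag{2}$$

**Theorem 4.1** *Assume* (H), *let $K$ and $f$ be as above, and let $k\ge m+\max\{1,n-1\}$. For almost every $u_0$ and $\mathcal H^{q-1}$-almost every $y_0\in\mathcal P(u_0)$, the function $S$ has an expansion of order $m$ at $(u_0,y_0)$. Let $\Pi$ be its polynomial, put $w=-\nabla_y\Pi(u_0,y_0)$, and let $1\le j\le m$. Consider either of the following cases.*

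(i) *$D=D^{b(j)}$, the paths satisfy $\Pi(\bar u(t),\bar y(t))=O(t^j)$, and $c(u)$ is the coefficient of $t^j$ in $\Pi(\bar u(t)+t^ju,\bar y(t))$.*

(ii) *$D=D^{bj}$, we have $\Pi(u',y_0)=O(|u'-u_0|^j)$, and $c(u)$ is the coefficient of $t^j$ in $\Pi(u_0+tu,y_0)$.*

*Then, for every $u\in\mathbb R^p$,*
$$\begin{aligned}D\mathcal P(u)&=D\mathcal F(u)=D\mathcal W(u)=\{y:\langle w,y\rangle=c(u)\}\\&=\operatorname{PrMin}_KDF(u)=\operatorname{Min}_KDF(u)=\operatorname{WMin}_KDF(u).\end{aligned}$$
*If the paths fail the condition in* (i), *then $D^{b(j)}$ of each perturbation map is empty.*

*Proof* Apply Theorem 3.1 with parameter $(u,y)$. By (2), the set where $S$ has an expansion is invariant under translation of $y$ along $e$. The zero set of $S(u_0,\cdot)$ is a Lipschitz graph over $e^\perp$ and contains $\mathcal W(u_0)$. Fubini's theorem gives the first assertion.

Let $y_0$ minimize a strictly positive functional $w'$, normalized by $\langle w',e\rangle=1$. Since $y+S(u_0,y)e\in F(u_0)+K$ for all $y$, we have $-w'\in\partial_yS(u_0,y_0)$. Hence $w'=w$.

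By continuity and convexity, all $y$-subgradients of $S$ at nearby points are close to $-w$. So for every nearby zero $(u,y)$ of $S$, the point $y$ minimizes a strictly positive functional over $F(u)+K$, and thus $y\in\mathcal P(u)$. The graphs of $\mathcal P$, $\mathcal F$, and $\mathcal W$ therefore coincide with $\{S=0\}$ near $(u_0,y_0)$.

In either case, along the points appearing in Definition 2.1, the expansion gives
$$S/t_\nu^j\longrightarrow c(u)-\langle w,y\rangle.$$
Hence the derivatives of the perturbation maps lie in the stated hyperplane, and $DF(u)\subseteq\{y:\langle w,y\rangle\ge c(u)\}$.

Conversely, let $y$ lie in the hyperplane. By (2), correcting $y$ by $o(1)e$ produces an exact zero of $S$. So all three derivatives equal the hyperplane, which is therefore contained in $DF(u)$. Its points are properly minimal in $DF(u)$. Every other point of $DF(u)$ is strictly dominated, along $e$, by a point of the hyperplane.

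Finally, if the condition in (i) fails, then $|S|/t_\nu^j\to\infty$. □

**Remark 4.1** The condition in (i) always holds for $j=1$. It holds at order $j+1$ whenever the paths are prolonged by a pair in the graph of the $j$th derivative of $\mathcal F$. Thus the derivatives can be formed successively up to order $m$. If $\mathcal P(u_0)$ has zero surface measure, Theorem 4.1 says nothing about it, but Theorem 3.1 still applies to weighted sums at almost every pair of parameter and weight.

## 5 Necessity of the smoothness assumptions

Fix a smooth convex function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi(s)=s-2$ for $s\ge3$. Adding dummy variables extends both constructions below to larger $n$.

### 5.1 The loss of one derivative

**Theorem 5.1** *For every $k\ge3$ there is $f\in C^k((-2,2)\times\mathbb R)$, convex in $x$, such that $V(u)=\min_{|x|\le1}f(x,u)$ has no expansion of order $k$ at the points of a set of positive measure.*

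*Proof* Choose a smooth function $a$ with values in $[-1/4,0]$, equal to $-1/4$ on $[-1/2,1/2]$ and zero outside $[-1,1]$. For large $M$, put $\tau=M\sin(s/M)$, $w=(1+\tau^2)^{1/2}$, and
$$\Phi_0(x,s)=a(\tau)x+\big(\tau^2-\tfrac14-a(\tau)\big)w\psi(x/w)+\big(\tau^2+1+a(\tau)\big)w\psi(-x/w).$$
This function is convex in $x$, and $|\Phi_0|\le2M^2|x|$. For $|x|\le3w$, its derivatives of order $j$ are $O(w^{3-j})$. For $|x|\ge3w$, the term $a(\tau)x$ cancels. Hence its derivatives of order $j$ are $O(1+M^{3-j})$ on $|x|\le3M$.

Take its regularized maximum with $\Lambda=10M^2(|x|-2M)$:
$$\Phi_M=\Phi_0+M^3\psi\big(2+(\Lambda-\Phi_0)/M^3\big).$$
Then $\Phi_M$ is smooth and convex in $x$. It equals $\Phi_0$ for $|x|\le M$ and $\Lambda$ for $|x|\ge3M$. By the chain rule and $k\ge3$, its derivatives of order $k$ are bounded independently of $M$. Moreover:

- if $|\tau|\ge1$, then $\Phi_M\ge0$, with equality for $|x|\le1$;
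- if $\tau=0$, then $\Phi_M(M,s)=-M/4$.

Let $M_l=(l+l_0)^{1+1/(2k)}$, with $l_0$ large. We set
$$f=\sum_lf_l,\qquad f_l(x,u)=M_l^{-1/4}t_l^k\,\zeta_l(u)\,\Phi_{M_l}(x/t_l,u/t_l),$$
and choose $\zeta_l$ and then $t_l$ inductively. Write $I_l=\{u:|M_l\sin(u/(M_lt_l))|\le1\}$.

Choose $\delta_l$ so that passing from $I_1\cup\dots\cup I_{l-1}$ to its $2\delta_l$-neighborhood adds measure at most $4^{-l}$ in $[0,1]$. Let $\zeta_l:\mathbb R\to[0,1]$ be smooth with bounded derivatives, zero near this union, and one outside its $\delta_l$-neighborhood.

For small $t_l$, the derivatives of $f_l$ up to order $k$ are at most $2^{-l}$, apart from a contribution $O(M_l^{-1/4})$ on
$$\{|x|\le3M_lt_l,\ u\in\operatorname{supp}\zeta_l\}\cap\{|x|\ge t_l\text{ or }u\in I_l\}.$$
These sets are disjoint if $3M_lt_l<t_{l-1}$, so the series converges in $C^k$. We also arrange that $\sum_{i>l}|f_i|\le t_l^k$ and $d_l:=M_l^{1/(2k)}t_l<\delta_l$.

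Let $E_l$ be the $d_l$-neighborhood of $\pi M_lt_l\mathbb Z$. The densities of these periodic sets have a divergent sum. By decreasing $t_l$, we ensure that $E_l$ covers a proportion at least half its density of each set $[0,1]\setminus(E_i\cup\dots\cup E_{l-1})$, $i<l$. Hence almost every point of $[0,1]$ lies in infinitely many $E_l$.

Remove all the above $2\delta_l$-neighborhoods from $[0,1]$. The remaining set $E$ has positive measure because $\sum1/M_l$ is small, and $V=0$ on $E$.

Let $u\in E\cap E_l$, and choose $u_l\in\pi M_lt_l\mathbb Z$ within $d_l$ of $u$. Then $\zeta_l(u_l)=1$, and all earlier terms vanish at $(M_lt_l,u_l)$. Thus
$$V(u_l)\le-\tfrac18M_l^{3/4}t_l^k\le-\tfrac18M_l^{1/4}|u_l-u|^k.$$
At a density point of $E$, an expansion of order $k$ would give $V=o(|\cdot-u|^k)$. So no such expansion exists at almost every point of $E$. □

### 5.2 The dependence on the number of variables

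**Theorem 5.2** *For every $k\ge4$ there is a $C^k$ convex program satisfying* (H), *with one parameter, a fixed feasible set, and at most $Ck^2$ variables, that has the following property. For every $u_0$ in a set of positive measure, there is an affine function $P$ such that*
$$V(u)-P(u)=o(|u-u_0|^2),\qquad V(u)-P(u)\le-c|u-u_0|^{2+2/(k-1)}$$
*near $u_0$. Here $C$ is absolute and $c>0$. In particular, $V$ has no expansion of order three at $u_0$.*

We construct a Cantor set $Z$ on which $\nabla_xf(z,u)=(u-T(z))^2\nabla\varphi(z)$, where $\nabla\varphi\ne0$ and $T(Z)$ has positive measure. Sard's theorem excludes this situation in low dimension. The main task is to keep $f$ convex.

We begin with a planar building block. For a large integer $N$, put
$$\sigma_i=\frac{i-1/2}N-\frac12,\qquad p_i=(\sigma_i,\sigma_i^2)\quad(1\le i\le N),\qquad \tau=N^{-120}.$$
Let $\mathbb D=\{\xi\in\mathbb R^2:|\xi|\le20\}$, and let $\mathbf 1_*$ be the indicator of $\{\xi\in\mathbb D:\min_i|\xi-p_i|\ge2\tau\}$. We write $D^2A[v]$ for the Hessian quadratic form. Exponents hidden in $N^{O(1)}$ are absolute.

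**Lemma 5.1** *For $1/N\le\theta\le1/10$, there are smooth functions $A,\beta,\gamma,H$ on $\mathbb D$, with derivatives of order $j$ bounded by $C_jN^{O(j+1)}$, that satisfy the following.*

(a) *On $|\xi-p_i|\le\tau$, the function $A$ is constant, and $H$ is affine and at most $2N^{-15}$. The function $\beta$ is constant on $|\xi-p_i|\le2\tau$, and $\gamma=\sigma_i$ on $|\xi-p_i|\le1/(4N)$.*

(b) *We have $|\gamma|\le\sigma_N$, $\ |\beta|+|D\beta|+|D\gamma|\le C$, $\ |D^2\gamma|\le CN$, $\ H\ge0$, and $H+|DH|\le N^9$.*

(c) *We have $D^2H[v]\ge N^{-15}\mathbf 1_*|v|^2$. For all $s\in\mathbb R$ and $|\delta|\le(1-2\theta)/(2N)$,*
$$D^2A[v]-2(\gamma+\delta+s)D^2\beta[v]+\tfrac18s^2D^2H[v]\ge c\theta\mathbf 1_*|v|^2.$$

*Proof* Take for $\gamma$ a smooth staircase function of $\xi_1$. Put $\epsilon=N^{-30}$ and $\mu=\psi+2$. Define
$$Q_i=\tau^2\mu(|\xi-p_i|^2/\tau^2),\qquad Q=|\xi|^2+\sum_i(Q_i-|\xi-p_i|^2).$$
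These functions are convex and nonnegative, with Hessians at least $2\cdot\mathbf 1_*$ times the identity. On $|\xi-p_i|\le\tau$, the function $Q_i$ is constant and $Q$ is affine.

The function $E=\xi_1^2+(\xi_2-\xi_1^2)^2/100$ satisfies $\nabla E(p_i)=(2\sigma_i,0)$. For some absolute $c_1>0$, the function $E-2c_1|\xi|^2$ is convex on $\mathbb D$. Set
$$A^0=\frac{1-\theta}N\sum_i\sqrt{(\xi_1-\sigma_i)^2+\epsilon^8}+\theta E.$$
Outside the discs $|\xi-p_i|\le\epsilon$, take $A=A^0$ and $\beta=\xi_1$.

Fix $i$, and let $t_\pm=\sigma_i\pm(1-\theta)/(2N)$. Consider the convex functions
$$P_\pm=A^0-c_1\theta|\xi-p_i|^2-2t_\pm\xi_1-c_\pm,$$
where the constants $c_\pm$ make $P_\pm(p_i)=0$. If the square roots were replaced by absolute values, $0$ would be a subgradient at $p_i$. Therefore
$$P_\pm\ge c_1\theta|\xi-p_i|^2-\epsilon^4.$$
Also $|DP_\pm|\le C/N$ on the $i$th $\epsilon$-disc. So the convex functions $\widetilde P_\pm=\epsilon^3\mu(P_\pm/\epsilon^3)$ are constant for $|\xi-p_i|\le2\tau$ and equal $P_\pm$ for $|\xi-p_i|\ge\epsilon/2$.

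On this $\epsilon$-disc, define $A$ and $\beta$ by the two equations
$$A-2t_\pm\beta=\widetilde P_\pm+c_1\theta Q_i+c_\pm. \tag{3}$$
The definitions match smoothly, and $|\beta|+|D\beta|\le C$.

Next, for each $i$, use the corresponding $\widetilde P_\pm$ to define on all of $\mathbb D$
$$\Lambda_i=\widetilde P_++\widetilde P_-+N^3(2\sigma_i\xi_1-\xi_2-\sigma_i^2)+N^4\epsilon,$$
and put
$$H=N^{-15}Q+N^4\epsilon\sum_i\psi(\Lambda_i/\epsilon).$$
We have $3\epsilon\le\Lambda_i\le2N^4\epsilon$ on the $i$th $\epsilon$-disc. On the other $\epsilon$-discs $\Lambda_i<0$, because the affine expression in parentheses equals $-(\sigma_j-\sigma_i)^2$ at $p_j$. This gives (a), (b), and the first part of (c).

Outside the $\epsilon$-discs, the second part of (c) is immediate. In the $i$th disc, put $q=D^2\widetilde P_+[v]+D^2\widetilde P_-[v]\ge0$. The number $\sigma_i+\delta$ is a convex combination of $t_\pm$ with both weights at least $\theta/2$. By (3),
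$$D^2A[v]-2(\sigma_i+\delta)D^2\beta[v]\ge\tfrac\theta2q+c_1\theta D^2Q_i[v],\qquad |D^2\beta[v]|\le Nq.$$
Since $D^2H[v]\ge N^4q$ and $2N|s|\le\theta/2+N^4s^2/8$, assertion (c) follows. □

*Proof of Theorem 5.2* Choose, in this order:

- a large absolute integer $B$;
- $\eta=c_*/k$, where $c_*$ is a small absolute constant with $12c_*B\le1$;
- $L=\lceil C_*k^2\rceil$, where $C_*$ is a large absolute constant;
- a large integer $l_0$, depending on $k$.

Constants $c,C$ below may depend on $k$, but not on $l$ or $l_0$.

**Step 1: the levels.** For $l\ge1$, put
$$N_l=\lceil(l+l_0)^{2/\eta}\rceil,\qquad\theta_l=N_l^{-\eta},\qquad\tau_l=N_l^{-120}.$$
Starting from $r_1=\Gamma_1=\rho_1=\dots=\rho_L=1$, define
$$r_{l+1}=(1-2\theta_l)r_l/N_l,\qquad\Gamma_{l+1}=\theta_l^3\Gamma_l,\qquad\rho_{l+L}=\tau_l\rho_l/5,$$
$$J_l=\Gamma_lN_l^{-15},\qquad\omega_l=N_lJ_l,\qquad\varepsilon_l=N_l^5J_lr_l^2.$$
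For $|i-l|\le2L$, the ratio $N_i/N_l$ is as close to one as we wish.

The decision variable is $x=(x^1,\dots,x^L,d)\in(\mathbb R^2)^L\times\mathbb R$, and $\Omega=\{|x^j|<10\text{ for all }j\}$. Level $l$ acts on the plane with index $j\equiv l\pmod L$. For $l\le L$, its only *center* is $0$. Each center $o$ of level $l$ has the $N_l$ *vertices* $o+\rho_lp_i$. These vertices are the centers of level $l+L$.

Near a center, write $\xi_l=(x^j-o)/\rho_l$. For a direction $v$, write $v_l=v^j/\rho_l$.

Apply Lemma 5.1 with $N_l,\theta_l$. Multiply its four functions by a fixed smooth cutoff with values in $[0,1]$, equal to one for $|\xi|\le10$ and supported in $|\xi|<20$. Place a copy at each center of level $l$. The copies have disjoint supports and define functions $A_l,\beta_l,\gamma_l,H_l$ on $\Omega$. Let $\mathbf 1_l$ be the sum of the corresponding copies of $\mathbf 1_*$. Put
$$\varphi=-d+\sum_l\Gamma_lH_l,\qquad T_l=\sum_{i\le l}r_i\gamma_i,\qquad T=\lim_lT_l,$$
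$$R=\sum_l\Gamma_l\big[r_l^2A_l-2r_l(u-T_{l-1})\beta_l\big],\qquad\Delta=u-T.$$

We have
$$N_l=r_l^{-o(1)},\qquad\Gamma_l=r_l^{3\eta+o(1)},\qquad\rho_l\ge r_l^{121/L}. \tag{4}$$
Since $3\eta>121k/L$, the three series converge in $C^k$ on bounded sets. Also, Lemma 5.1(b) gives
$$|T-T_l|\le\tfrac12\sum_{i>l}(r_i-r_{i+1})=r_{l+1}/2. \tag{5}$$

**Step 2: the Hessians of $\varphi$ and $R$.** Put $s_l=\theta_l\Gamma_lr_l^2\mathbf 1_l|v_l|^2$. We claim that
$$D^2\varphi[v]\ge c\sum_lJ_l\mathbf 1_l|v_l|^2,\qquad D^2R[v]\ge c\sum_ls_l-\tfrac12\Delta^2D^2\varphi[v]. \tag{6}$$

Let $h_l=\Gamma_lD^2H_l[v]$ where $|\xi_l|\le10$, and let $h_l=0$ elsewhere. On a cutoff annulus $10\le|\xi_l|\le20$, we have
$$l>L,\qquad\mathbf 1_{l-L}=1,\qquad|\xi_{l-L}|\le1,\qquad|v_l|\le N_l^{121}|v_{l-L}|.$$
Moreover, $\Gamma_l\le CN_l^{-3\eta L}\Gamma_{l-L}$. As $\eta L$ is large, on this annulus
$$N_l^{O(1)}\Gamma_l|v_l|^2\le h_{l-L}/N_l,\qquad N_l^{O(1)}\Gamma_lr_l^2|v_l|^2\le s_{l-L}/N_l. \tag{7}$$
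It follows that $D^2\varphi[v]\ge\frac12\sum h_l$, and the first inequality in (6) holds. The same argument shows that every partial sum of $\varphi$ is convex.

With $t=(u-T_{l-1})/r_l$, the Hessian of the $l$th term of $R$ is
$$\Gamma_lr_l^2(D^2A_l-2tD^2\beta_l)[v]+4\Gamma_lr_l(DT_{l-1}v)(D\beta_lv)+2\Gamma_lr_l\beta_lD^2T_{l-1}[v].$$
By (5), $t=\gamma_l+\delta+\Delta/r_l$ with $|\delta|\le(1-2\theta_l)/(2N_l)$. Where $|\xi_l|\le10$, Lemma 5.1(c) bounds the first term below by $cs_l-\Delta^2h_l/8$. On the annulus, its absolute value is at most $N_l^{O(1)}\Gamma_l(r_l^2+\Delta^2)|v_l|^2$, so (7) absorbs it.

By Lemma 5.1(a), (b) and the inequality $r_lN_i\le r_i$ for $i<l$, the other two terms are bounded in absolute value by
$$C\sum_{i<l}\Big(\frac{\Gamma_l}{\theta_l\theta_i\Gamma_i}\Big)^{1/2}(s_i+s_l)\le C\sum_{i<l}(\theta_i\cdots\theta_{l-1})^{1/2}(s_i+s_l).$$
For large $l_0$, their sum over $l$ is an arbitrarily small multiple of $\sum s_l$. This proves (6).

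**Step 3: correction terms.** Put $g=g(l)=\max\{l-B,0\}$. A *cell of level $l$* is a choice of one center for each of the levels $g+1,\dots,g+L$. Equivalently, it is a choice of one vertex index at each of the levels $1,\dots,g$.

Near the chosen centers, $-d+\sum_{i\le g}\Gamma_iH_i$ agrees with an affine function $\ell$. Convexity of this partial sum and $H_i\ge0$ give $\varphi\ge\ell$ on $\Omega$. Associate with the cell the nonnegative convex function
$$G=\frac{\varphi-\ell}{\omega_l}+\frac{\ell^2}{\omega_l^2}+\sum_{g<i\le g+L}|\xi_i|^2,$$
where each $\xi_i$ refers to the chosen center.

Put $M_l=N_l^{-6}\tau_l^{-2}=N_l^{234}$ and $C_0=L+3$. The sets $\{G\le2M_l\}$ for different cells of level $l$ are disjoint, because distinct vertices of level $i$ are at least $\rho_i/N_i$ apart.

Choose a smooth function $\chi_l$ on the plane of level $l$, with values in $[0,1]$. It is zero within distance $N_l^{-4}\rho_l$ of the vertices of that level and one beyond twice this distance. With the usual derivative bounds, $|D^2\chi_l[v]|\le CN_l^8\mathbf 1_l|v_l|^2$.

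Let $\Psi_0,\Psi_1$ be smooth convex functions that vanish on $(-\infty,0]$ and have positive second derivative on $(0,\infty)$. We require that $\Psi_0(s)=s^3$ for large $s$, and that every derivative of $\Psi_1$ of positive order is bounded. Let $\zeta$ be a smooth cutoff equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Define
$$W_l=\varepsilon_l\sum_{\text{cells}}\zeta(G/M_l)\big[\Psi_0(G-C_0)+\Psi_1(G-C_0+2C_0\chi_l)\big],$$
omitting the factor $\zeta$ when $l\le B$. The objective is
$$f=\varphi\,(u-T)^2+R+\sum_lW_l. \tag{8}$$
By (4), $\|W_l\|_{C^k}\le r_l^{2-k(6\eta+242/L)-o(1)}$ as $l\to\infty$. Hence $f\in C^k$.

Define
$$Z_l=\{x:\chi_l(x)<1,\text{ and }G(x)\le2C_0\text{ for some cell of level }l\},\qquad Z=\bigcap_lZ_l.$$
Every infinite sequence of vertex indices determines a limit point in each plane, and then a unique point $z$ with $\varphi(z)=0$. For the cell of level $l$ determined by that sequence,
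$$|\xi_i(z)|\le1,\qquad0\le(\varphi-\ell)(z)\le2\sum_{i>g}J_i\le\omega_l.$$
So $G(z)\le L+2$, and $\chi_l$ and $W_l$ vanish near $z$. Conversely, a point of $Z$ is near a vertex at every level and satisfies $|\varphi|\le C\omega_l$ for all $l$. Thus these points $z$ form exactly $Z$.

We need the following property:
$$l>B,\quad x\in Z_1\cap\dots\cap Z_{l-B}\quad\Longrightarrow\quad G(x)<M_l\text{ for some cell of level }l. \tag{9}$$
To prove it, take the cell given by the vertices nearest to $x$. The conditions on the functions $\chi_i$ give $\sum|\xi_i|^2\le CN_l^{232}$.

Since $x\in Z_{l-B}$, the affine function $\ell'$ of its ancestor cell of level $l-B$ satisfies $|\varphi|+|\ell'|\le C\omega_{l-B}$ at $x$. The difference $\ell-\ell'$ has at most $B$ terms. Each is bounded at $x$ by $C\Gamma_iN_i^9$ for some $i>l-2B$. As $6\eta B\le1/2$, we get $|\varphi|+|\ell|\le N_l^{24}\omega_l$. This proves (9).

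**Step 4: convexity.** Direct differentiation gives
$$D^2(\varphi\Delta^2)[v]=\Delta^2D^2\varphi[v]-4\Delta(D\varphi v)(DTv)+2\varphi(DTv)^2-2\varphi\Delta D^2T[v]. \tag{10}$$
Outside the shells $\{M_l\le G\le2M_l\}$, and everywhere if $l\le B$, convexity of $G,\Psi_0,\Psi_1$ gives
$$D^2W_l[v]\ge-C\varepsilon_lN_l^8\mathbf 1_l|v_l|^2\ge-Cs_l/N_l.$$
These losses are absorbed by (6). It remains to control the shell terms and the last three terms of (10). All of them vanish on $Z$.

Let $x\notin Z$, and let $a$ be the first level with $x\notin Z_a$. For a cell of level $l$, put
$$|v|_l^2=\sum_{g(l)<i\le g(l)+L}|v_i|^2,\qquad\|v\|_l^2=\frac{(D\varphi v)^2+(D\ell v)^2}{\omega_l^2}+\frac{D^2\varphi[v]}{\omega_l}+\Big(1+\frac{\varphi^2}{\omega_l^2}\Big)|v|_l^2.$$

By (9), or because $a\le B$, the function $W_a$ is given near $x$ by one cell without a cutoff. For that cell, either $G>2C_0$, or $G\le2C_0$ and $\chi_a=1$. In the second case $D\chi_a=0$. Using $\Psi_0$ in the first case and $\Psi_1$ in the second, we obtain
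$$D^2W_a[v]+Cs_a/N_a\ge c\varepsilon_a\big[(DGv)^2+(1+G^2)D^2G[v]\big]\ge c\varepsilon_a\|v\|_a^2. \tag{11}$$
The last inequality follows by differentiating $G$ and using $|\varphi|/\omega_a\le G+\sqrt G$.

We compare each later level $l$ with level $a$. Put $\Theta=r_a/r_l\ge N_a\cdots N_{l-1}$. Each of $J_a/J_l$, $\omega_a/\omega_l$, $N_l/N_a$, and $2^{l-a}$ is at most $\Theta^{4\eta}$. Also,
$$|v_i|\le\Theta^\eta|v|_a\qquad(g(a)<i\le l). \tag{12}$$
This is immediate for $i\le g(a)+L$. For larger $i$, we have $l-a>L-B\ge B$. Iterating $|v_{j+L}|=5N_j^{120}|v_j|$ then gives a factor at most $(\Theta N_a^B)^{121/L}\le\Theta^\eta$.

The derivatives of $\gamma_l$ vanish unless $\chi_l=1$, so only levels $l\ge a$ contribute to $DT$ and $D^2T$. By (6) and Young's inequality, the sum of the last three terms of (10) is at least
$$-\tfrac12\Delta^2D^2\varphi[v]-C\sum_{l\ge a}2^{l-a}\frac{r_l^2}{J_l}\Big[(D\varphi v)^2+N_l^2(\varphi^2+\omega_l^2)|v_l|^2\Big].$$
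Now $r_a^2N_a^2\omega_a^2/J_a=\varepsilon_a/N_a$. By the comparisons above, the $l$th summand is at most $C\Theta^{-1}\varepsilon_aN_a^{-1}\|v\|_a^2$. Thus (11) absorbs the sum.

Suppose next that $x$ lies in a shell of level $l>B$. By (9) and disjointness, $l\ge a+B$, so $\Theta\ge cN_l^B$. The vertices defining this cell are the ones nearest to $x$, so the cell descends from the cell used in (11). Since $G\le2N_l^{234}$,
$$|D^2W_l[v]|\le\varepsilon_lN_l^{O(1)}\|v\|_l^2.$$
The values of $D\ell v$ for the two cells differ by at most $\sum_{g(a)<i\le g(l)}\Gamma_iN_i^9|v_i|$. Together with (12) and $|v_{i+L}|=5N_i^{120}|v_i|$, this gives
$$\|v\|_l^2\le N_l^{O(1)}\Theta^{O(\eta)}\|v\|_a^2.$$
The exponents of $N_l$ do not depend on $B$, because $\eta B\le1$. As $\varepsilon_l\le\Theta^{-2}\varepsilon_a$, a large absolute $B$ ensures that
$$|D^2W_l[v]|\le\Theta^{-1}\varepsilon_a\|v\|_a^2.$$
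The sum of these terms over $l\ge a+B$ is also absorbed by (11).

Consequently $f(\cdot,u)$ is convex for every $u$, and its Hessian is positive definite outside $Z$.

**Step 5: the value function.** Minimize (8) subject to $|x^j|^2\le4$ and $d^2\le4$. Then (H) holds, $n=2L+1$, and $Z$ lies in the interior of the feasible set.

The set $T(Z)$ consists of all sums $\sum_lr_l\sigma_{i_l}$, where $\sigma_{i_l}$ is formed with $N=N_l$. It is a nested intersection whose $l$th member consists of $N_1\cdots N_l$ disjoint intervals of length $r_{l+1}$. Its measure is therefore $\prod_l(1-2\theta_l)>0$.

Fix $z\in Z$, and put $u_0=T(z)$ and $t=u-u_0$. Each term of $T$, $R$, and $\sum W_l$ is constant in $x$ near $z$. Hence their $x$-derivatives of orders $1,\dots,k$ vanish at $z$. It follows that $P(u):=f(z,u)=R(z,u)$ is affine and
$$\nabla_xf(z,u)=t^2\nabla\varphi(z).$$
Thus $z$ is optimal at $u_0$. It is the only solution, since a segment of solutions would lie in the totally disconnected set $Z$.

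Solutions $x_u$ therefore tend to $z$ as $u\to u_0$. Convexity gives
$$0\ge V(u)-P(u)\ge-Ct^2|x_u-z|=o(t^2).$$
Finally, $T$ and $R$ do not depend on $d$. Increasing the $d$-coordinate of $z$ by $\delta>0$ gives the objective value $P(u)-\delta t^2+O(\delta^k)$. Taking $\delta=c|t|^{2/(k-1)}$ with small $c$ proves the remaining inequality.

An expansion of order three would force $V-P=O(|t|^3)$. This is impossible because $2+2/(k-1)<3$. □

## 6 Conclusions

For convex problems satisfying (H), enough smoothness of the data yields higher-order sensitivity at almost every parameter. For solid pointed polyhedral cones, the adjacent derivatives of the three perturbation maps then agree with the minimal points of the derivative of the feasible map, at the points and along the paths specified in Theorem 4.1. The frontier need not be a single point.

For expansions of the optimal value of order $m\ge3$, the required smoothness is exactly $C^{m+1}$ with one or two decision variables, and it must grow with the dimension. The exact value of $\kappa(m,n)$ for $n\ge3$ is not determined here. For fixed $m$, the bounds in (1) leave its growth between $\sqrt n$ and $n$.
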